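# An asymptotically sharp localized Sudakov inequality

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

How many Euclidean balls can be needed to cover a convex body, if the mean widths of the body and of its truncations are known? Write $B=B_2^n$ for the Euclidean unit ball, $N(K,tB)$ for the covering number, $w(K)$ for the Gaussian width, and $K_\rho=K\cap\rho B$. Sudakov's inequality states that $\ln N(K,tB)\le\kappa\,(w(K)/t)^2$. Litvak, Milman, Pajor and Tomczak-Jaegermann [LMPT, Theorem 4.3] found a localized form of it. For a symmetric convex body $K$ and $\rho>0$ they proved that

$$N(K,8\rho B)\le (6F)^{2k},\qquad\text{where}\quad k=\Big(\frac{w(K_\rho)}{\rho}\Big)^2,\quad F=\frac{w(K)}{w(K_\rho)}. \tag{1.1}$$

We determine the exact exponential rate in this problem for every $F\ge2$. Namely, for $F\ge 2$ and $\rho\le t\le 8F\rho$,

$$N(K,tB)\le\Big(1+\frac{F^2\rho^2}{t^2}\Big)^{k/2+o(k)}\qquad (k\to\infty), \tag{1.2}$$

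uniformly in all other parameters. For all such fixed $F$ and $t/\rho$, this rate is attained. Thus $(6F)^2$ in (1.1) becomes $\sqrt{1+F^2/64}$. For $F=2$, the base $144$ drops to about $1.031$. For $1<F<2$ the bound with $F=2$ remains valid, but we do not determine the exact rate there.

We deduce (1.2) from an inequality involving all truncations at once. For symmetric $K$, $t>0$ and $0<\delta\le1$,

$$\ln N(K,tB)\le(1+\delta)\int_0^\infty\frac{w(K_r)^2\,r\,dr}{(t^2+r^2)^2}+\frac{C}{\delta^2}\ln\Big(2+\frac{\operatorname{diam}K}{t}\Big). \tag{1.3}$$

The integral is optimal among all bounds that are positive linear functionals of $r\mapsto w(K_r)^2$. Inequality (1.3) also shows that, as $w(K)/t\to\infty$, the best constant $\kappa$ tends to $1/2$. The limiting value quoted in [LMPT, Theorem 2.3] is $1$.

With an unspecified constant in place of $1+\delta$, estimate (1.3) follows by applying Sudakov's inequality at dyadic scales. Such passages from local to global entropy appear, for example, in the work of Pathak and Zhivotovskiy [PZ, Section 5.3] and of Paouris and Pathak [PP, Section 3]. Mourtada [Mo] uses local widths and covering numbers to describe Gaussian small ball probabilities, also up to absolute constants. Our contribution is the exact kernel and leading constant, with no enlargement of the radius. This is what determines covering numbers on the exponential scale.

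After the preliminaries of Section 2, we show in Section 3 that every finitely supported probability measure on $K$ gives large mass to some ball. Section 4 derives (1.3) and (1.2), in versions that need no symmetry, and Section 5 proves their optimality.

Section 6 sharpens the theorem on quasi $M$-position [LMPT, Theorem 5.1]. Let $K$ be symmetric, with $M^*(K)=1$ and $N(K,tB)\ge e^{\varepsilon n}$, and let $n$ be large. We show that random projections of rank $[\lambda n]$ contain a ball of fixed radius and have bounded volume radius whenever $\frac\lambda2\ln(1+\frac1{\lambda t^2})<\varepsilon$. This can fail under the opposite strict inequality.

## 2 Notation and preliminaries

Throughout, $C$ denotes an absolute constant whose value may change from line to line, and $K\subset\mathbb R^n$ is a nonempty compact convex set. The nearest point map onto $K$ is a contraction, so the centres in a covering of $K$ may be taken in $K$.

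For a standard Gaussian vector $G$ put $w(K)=\mathbb E\max_{x\in K}\langle x,G\rangle$. This is $\ell(K^0)$ in the notation of [LMPT]. The functional $w$ is monotone, translation invariant and Minkowski additive, and $\operatorname{diam}K\le\sqrt{2\pi}\,w(K)$. If $M^*(K)$ is the spherical average of the support function, then $w(K)=\omega_n\sqrt n\,M^*(K)$, where $\omega_n<1$ and $\omega_n\to1$.

Define

$$w_K(r)=\sup_{x\in K}w\big(K\cap(x+rB)\big),\qquad I_K(t)=\int_0^\infty\frac{w_K(r)^2\,r\,dr}{(t^2+r^2)^2}.$$

We will often use the identity

$$\int_0^\infty\frac{\min(r,s)^2\,r\,dr}{(t^2+r^2)^2}=\frac12\ln\Big(1+\frac{s^2}{t^2}\Big). \tag{2.1}$$

**Lemma 2.1** *The function $w_K$ is nondecreasing and concave, and $w_K(r)\le\min(r\sqrt n,w(K))$. It equals $w(K)$ for $r\ge\operatorname{diam}K$. If $K$ is symmetric, then $w_K(r)=w(K_r)$. There is a finite positive measure $\sigma_K$ on $(0,\infty)$ such that*

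$$w_K(r)^2=\int\min(r,s)^2\,d\sigma_K(s),\qquad r\ge0, \tag{2.2}$$

*and*

$$I_K(t)=\frac12\int_0^\infty\frac{d(w_K^2)(r)}{t^2+r^2}=\frac12\int\ln\Big(1+\frac{s^2}{t^2}\Big)d\sigma_K(s). \tag{2.3}$$

*In particular, $t^2I_K(t)$ is nondecreasing and is at most $w(K)^2/2$.*

**Proof:** By convexity of $K$ and Minkowski additivity, $w(K\cap(x+rB))$ is jointly concave in $(x,r)\in K\times[0,\infty)$. Hence $w_K$ is concave. For symmetric $K$ the same function is even in $x$, so it is maximal at $x=0$. The other assertions about $w_K$ are immediate.

It follows that $w_K$ is an infimum of functions $a+br$ with $a,b\ge0$. Each function $q\mapsto(a+b\sqrt q)^2$ is concave, and therefore so is $h(q)=w_K(\sqrt q)^2$. Moreover, $0\le h(q)\le nq$ and $h$ is eventually constant. Thus $h(q)$ is the integral of $\min(q,p)$ against the finite measure $-h''(dp)$, which gives (2.2). The equalities (2.3) follow from Fubini's theorem and (2.1). □

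We recall three classical tools. The first is Sudakov's inequality (see [AGM, Chapter 4]), which we need only with an arbitrary constant:

$$\ln N(K,tB)\le C\,(w(K)/t)^2. \tag{2.4}$$

The second is Gaussian concentration (see [Le]). If $f$ is $1$-Lipschitz, then

$$\mathbb E\exp\big(s(f(G)-\mathbb Ef(G))\big)\le e^{s^2/2},\qquad s\in\mathbb R. \tag{2.5}$$

The third consists of the following two facts on random projections. Part (i) is due to Gordon [Go]. Part (ii) is Alexandrov's inequality combined with Kubota's formula (see [Sc]).

**Theorem 2.2** *Let $1\le m\le n$.*

*(i) Let $\Gamma$ be an $m\times n$ matrix with independent standard Gaussian entries, and let $K\subset rB$. Then*

$$\mathbb E\min_{z\in S^{m-1}}\max_{x\in K}\langle\Gamma x,z\rangle\ge w(K)-r\sqrt m,\qquad\mathbb E\|\Gamma\|\le\sqrt n+\sqrt m.$$

*(ii) For a uniformly distributed orthogonal projection $P$ of rank $m$, the $m$-dimensional volumes satisfy $\mathbb E|PK|\le M^*(K)^m|B_2^m|$.*

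## 3 Finding a ball of large measure

In this section we fix $d\ge2$ with $\operatorname{diam}K\le d$ and an integer $m\ge8d$. We put $\eta=d/m$.

**Theorem 3.1** *Let $\mu$ be a finitely supported probability measure on $K$, and let $H\ge0$. If $\mu(z+B)\le e^{-H}$ for every $z\in K$, then*

$$(1-4\eta)\big(\sqrt H-2\sqrt{\ln m}\big)\le\sqrt{I_K(1)}+\sqrt{2\ln m\,\ln(1+d^2)}.$$

**Remark.** The proof uses a variant of Eldan's stochastic localization [E]. Comparison with a Gaussian vector through localization goes back to Eldan and Lehec [EL]. Related estimation-theoretic lower bounds for Gaussian width are given in [PZ] and [Z].

In our variant the measure is tilted by almost unit vectors pointing away from its geometric median. No point can then gain mass too quickly, so a little more than $\sqrt{2H}$ fluctuation aside, the measure stays spread out until time about $2H$. This remaining spread is orthogonal to the displacement of the conditional mean, which produces the expression $1+r^2$ in $I_K(1)$.

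We start with a bound for local widths at a random radius. Put

$$W(r)=w_K(r)+2\sqrt{\ln m}\,\min(r,d).$$

**Lemma 3.2** *Let $Y$ and $c$ be random points of $K$, and let $G$ be a standard Gaussian vector independent of $c$. Then*

$$\mathbb E\langle Y-c,G\rangle\le W\big(\mathbb E|Y-c|+\eta\big).$$

**Proof:** For $1\le j\le m$ let

$$\xi_j=\frac1{j\eta}\Big(\max_{y\in K,\ |y-c|\le j\eta}\langle y-c,G\rangle-w_K(j\eta)\Big),$$

and let $\xi=\max_j\xi_j$. Given $c$, each $\xi_j$ is a $1$-Lipschitz function of $G$ with nonpositive mean. By (2.5), $\mathbb Ee^{s\xi}\le me^{s^2/2}$ for $s>0$.

Let $Z$ be the least of the numbers $\eta,2\eta,\dots,m\eta$ that is at least $|Y-c|$, and let $z=\mathbb EZ$. Then $Z/z\le m$. Jensen's inequality for the probability measure $(Z/z)\,d\mathbb P$ gives

$$\frac sz\,\mathbb E(Z\xi)\le\ln\mathbb E\Big(\frac Zz\,e^{s\xi}\Big)\le2\ln m+\frac{s^2}2.$$

Taking $s=2\sqrt{\ln m}$ we get $\mathbb E(Z\xi)\le2z\sqrt{\ln m}$.

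Now $\langle Y-c,G\rangle\le w_K(Z)+Z\xi$. Since $w_K$ is concave and $z\le d$, the expectation is at most $W(z)$. Finally, $z\le\mathbb E|Y-c|+\eta$. □

**Proof of Theorem 3.1:** Put $b=\sqrt{\ln m}$, $\tau=\sqrt H-2b$ and $\alpha=1-4\eta$. We may assume that $\tau>0$. Let $T=2\tau^2$, and let $S$ be the support of $\mu$.

*Step 1: the process.* For a vector $p\in(0,\infty)^S$ let $c(p)$ be the minimizer of

$$c\mapsto\sum_{x\in S}p(x)\sqrt{\eta^2+|x-c|^2}.$$

This function is coercive and has positive definite Hessian. So $c(p)$ is unique, and it is smooth in $p$ by the implicit function theorem. The vectors $\theta(x,p)=(x-c(p))/\sqrt{\eta^2+|x-c(p)|^2}$ satisfy

$$|\theta(x,p)|\le1,\qquad\sum_{x\in S}p(x)\theta(x,p)=0. \tag{3.1}$$

The second relation shows that $c(p)\in\operatorname{conv}S\subset K$.

Let $(\beta_u)$ be a standard Brownian motion in $\mathbb R^n$ with filtration $(\mathcal F_u)$. Consider the system

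$$dL_u(x)=\langle\theta_u(x),d\beta_u\rangle-\tfrac12|\theta_u(x)|^2du,\qquad L_0(x)=0,\qquad x\in S,$$

where $p_u(x)=\mu(x)e^{L_u(x)}$ and $\theta_u(x)=\theta(x,p_u)$. Its coefficients are bounded and smooth on $\mathbb R^S$, so it has a global strong solution. By Itô's formula,

$$dp_u(x)=p_u(x)\langle\theta_u(x),d\beta_u\rangle. \tag{3.2}$$

By (3.1), $p_u$ remains a probability vector, and each $p_u(x)$ is a bounded martingale. Write $c_u=c(p_u)$.

Let $X$ be a random point whose conditional law given $\mathcal F_T$ is $p_T$. Its conditional law given $\mathcal F_u$ is then $p_u$, for every $u\le T$.

*Step 2: the measure is still spread out at time $T$.* Let $U$ be a union of at most $m$ unit balls with $\mathcal F_T$-measurable centres in $K$. We claim that

$$\mathbb P(X\in U)\le\eta. \tag{3.3}$$

By hypothesis, $\mu(U)\le e^{b^2-(\tau+2b)^2}\le e^{-(\tau+b)^2}$. Since $|\theta_u(x)|\le1$, comparison with an exponential martingale gives

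$$\mathbb Ee^{(1+s)L_T(x)}\le e^{s(1+s)T/2},\qquad s>0.$$

Apply Hölder's inequality on $\mathbb P\otimes\mu$ with exponent $1+s$, where $s=b/\tau$. This yields

$$\mathbb P(X\in U)=\mathbb E\sum_{x\in S\cap U}\mu(x)e^{L_T(x)}\le\exp\Big(s\tau^2-\frac s{1+s}(\tau+b)^2\Big)=e^{-b^2}=\frac1m\le\eta.$$

*Step 3: orthogonality.* For $0\le u\le T$ define

$$D(u)=\mathbb E\sum_xp_u(x)\langle x,\theta_u(x)\rangle=\mathbb E\,\frac{|X-c_u|^2}{\sqrt{\eta^2+|X-c_u|^2}}.$$

The two expressions agree by (3.1). The function $D$ is continuous, and $D(u)\ge\mathbb E|X-c_u|-\eta$.

Fix $u$. Let $J$ be the least $j\in\{1,\dots,m\}$ such that $|X-c_u|\le j\eta$. Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal F_T$ and $J$, and put

$$Y=\mathbb E(X\mid\mathcal G)\in K,\qquad V=\mathbb E\big(|X-Y|\ \big|\ \mathcal G\big),\qquad r_u=\mathbb E|Y-c_u|.$$

The point $Y$ is the barycentre of the restriction of $p_T$ to one of $m$ shells around $c_u$. These barycentres are $\mathcal F_T$-measurable. Hence (3.3) gives $\mathbb P(|X-Y|\le1)\le\eta$, and so $\mathbb EV\ge1-\eta$.

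Since $c_u$ is $\mathcal G$-measurable,

$$|Y-c_u|^2+V^2\le|Y-c_u|^2+\mathbb E\big(|X-Y|^2\ \big|\ \mathcal G\big)=\mathbb E\big(|X-c_u|^2\ \big|\ \mathcal G\big)\le(J\eta)^2.$$

Take square roots and then expectations. By convexity of the Euclidean norm on $\mathbb R^2$,

$$\sqrt{r_u^2+(1-\eta)^2}\le\mathbb E|X-c_u|+\eta\le D(u)+2\eta.$$

Therefore $\sqrt{1+(r_u+\eta)^2}\le D(u)+4\eta$, which implies $D(u)\ge\alpha\sqrt{1+(r_u+\eta)^2}$. So there is a continuous function $z$ on $[0,T]$ such that

$$D(u)^2=\alpha^2\big(1+z(u)^2\big),\qquad z(u)\ge r_u+\eta. \tag{3.4}$$

*Step 4: correlation with a Gaussian vector.* For $u<T$ put

$$Q(u)=\int_u^TD(v)^2dv,\qquad G=Q(u)^{-1/2}\int_u^TD(v)\,d\beta_v.$$

Since $D$ is deterministic, $G$ is a standard Gaussian vector. It is $\mathcal F_T$-measurable and independent of $\mathcal F_u$. With $Y$ as in Step 3, equation (3.2) and the Itô isometry give

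$$\mathbb E\langle Y-c_u,G\rangle=\mathbb E\langle X,G\rangle=\sum_x\big\langle x,\mathbb E(p_T(x)G)\big\rangle=Q(u)^{-1/2}\int_u^TD(v)^2dv=\sqrt{Q(u)}.$$

By Lemma 3.2 and (3.4), $Q(u)\le W(z(u))^2$. This holds trivially for $u=T$ as well. Applying it at the first point of the closed set $\{u:z(u)\le r\}$, when that set is nonempty, we obtain

$$\int_{\{u:\,z(u)\le r\}}D(u)^2du\le W(r)^2\qquad\text{for every }r\ge0.$$

Consequently,

$$\alpha^2T=\int_0^T\frac{D(u)^2\,du}{1+z(u)^2}=\int_0^\infty\frac{2r}{(1+r^2)^2}\int_{\{z(u)\le r\}}D(u)^2du\,dr\le2\int_0^\infty\frac{W(r)^2\,r\,dr}{(1+r^2)^2}.$$

Recall that $T=2\tau^2$. The triangle inequality in $L_2$ and (2.1) now give

$$\alpha\tau\le\sqrt{I_K(1)}+2b\sqrt{\tfrac12\ln(1+d^2)},$$

which is the assertion. □

## 4 Localized Sudakov inequalities

The following theorem contains (1.3).

**Theorem 4.1** *Let $K\subset\mathbb R^n$ be a nonempty compact convex set, $t>0$ and $0<\delta\le1$. Then*

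$$\ln N(K,tB)\le(1+\delta)\,I_K(t)+\frac C{\delta^2}\ln\Big(2+\frac{\operatorname{diam}K}t\Big).$$

**Remark.** A logarithmic term is necessary for small $\delta$. For $K=[-R,R]\subset\mathbb R$ we have $N(K,B)\ge R$, while $I_K(1)=\frac1\pi\ln(1+R^2)$.

We first convert Theorem 3.1 into a covering estimate. We use the standard greedy argument of Lovász [Lo], applied to a fine net as in [Na].

**Lemma 4.2** *Let $d\ge2$ and $0<\delta\le1$. If $\operatorname{diam}K\le dt$, then*

$$\ln N(K,tB)\le(1+C\delta)\,I_K(t)+\frac C\delta\,\ln d\,\ln\frac d\delta.$$

**Proof:** Rescale so that $t=1+\delta$, and put $I=I_K(1)$. By Lemma 2.1, $I\le(1+\delta)^2I_K(t)$.

Apply Theorem 3.1 with $2d$ in place of $d$ and with $m=\lceil16d/\delta\rceil$. Then $(1-4\eta)^{-1}\le1+\delta$. Use also the inequality $(x+y)^2\le(1+\delta)x^2+2y^2/\delta$. It follows that every finitely supported probability measure on $K$ gives mass at least $e^{-H_0}$ to some unit ball, where

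$$H_0=(1+\delta)^3I+\frac C\delta\,\ln d\,\ln\frac d\delta.$$

By (2.3), $w(K)^2\le2(1+4d^2)I$. So (2.4) provides a $\delta$-net $S\subset K$ with $\ln|S|\le Cd^2I/\delta^2$.

Apply the preceding conclusion repeatedly to the uniform measure on the uncovered points of $S$. After $j$ steps, at most $|S|(1-e^{-H_0})^j$ points remain uncovered. Thus at most $1+e^{H_0}\ln|S|$ unit balls cover $S$. The concentric balls of radius $t$ cover $K$. Hence

$$\ln N(K,tB)\le H_0+\ln\big(1+Cd^2I/\delta^2\big)\le H_0+\delta I+\ln(Cd^2/\delta^3),$$

and the lemma follows. □

**Proof of Theorem 4.1:** We may assume that $t=1$ and $\Delta:=\operatorname{diam}K>1$. We apply Lemma 4.2 along widely separated scales.

For a parameter $a\in[0,1]$ put $t_0=1$ and $t_j=e^{(j+a)/\delta}$ for $j\ge1$. Let $q$ be the first index with $t_q\ge\Delta$. Then $q\le1+\ln\Delta$, and

$$N(K,B)\le\prod_{j=0}^{q-1}\ \max_{x\in K}N\big(K\cap(x+t_{j+1}B),\,t_jB\big). \tag{4.1}$$

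A set $L=K\cap(x+t_{j+1}B)$ appearing here has diameter at most $d_jt_j$, where

$$d_j=2\min(t_{j+1},\Delta)/t_j\in[2,2e^{2/\delta}].$$

Thus $\ln(d_j/\delta)\le C/\delta$ and $\sum_{j<q}\ln d_j=q\ln2+\ln\Delta$. For every $a$, the error terms of Lemma 4.2 therefore add up to at most $C\delta^{-2}\ln(2+\Delta)$.

Next, $w_L(r)\le w_K(\min(r,t_{j+1}))$. Hence

$$I_L(t_j)\le A_j:=\frac12\int_0^{t_{j+1}}\frac{d(w_K^2)(r)}{t_j^2+r^2}.$$

For fixed $r$, separating the first index $j$ with $t_{j+1}\ge r$ gives

$$\sum_{j\ge0:\ t_{j+1}\ge r}\frac1{t_j^2+r^2}\le\frac1{1+r^2}+\sum_{j\ge1:\ t_j\ge r}t_j^{-2}.$$

The average of the last sum over $a\in[0,1]$ is at most

$$\delta\int_{\max(r,1)}^\infty s^{-3}ds\le\frac{\delta}{1+r^2}.$$

By (2.3), some choice of $a$ satisfies $\sum_{j\ge0}A_j\le(1+\delta)I_K(1)$. Together with (4.1) and Lemma 4.2, this proves the theorem with $1+C\delta$ in place of $1+\delta$. It remains to replace $\delta$ by $\delta/C$. □

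Since $I_K(t)\le w(K)^2/(2t^2)$, we obtain Sudakov's inequality with leading constant $1/2$.

**Corollary 4.3** *Under the assumptions of Theorem 4.1,*

$$\ln N(K,tB)\le\frac{1+\delta}2\Big(\frac{w(K)}t\Big)^2+\frac C{\delta^2}\ln\Big(2+\frac{w(K)}t\Big).$$

We now come to the improvement of (1.1). By Lemma 2.1, the parameters $k$ and $F$ below agree with those of (1.1) when $K$ is symmetric.

**Theorem 4.4** *Let $K\subset\mathbb R^n$ be a convex body and $\rho>0$. Put*

$$k=\Big(\frac{w_K(\rho)}\rho\Big)^2,\qquad F=\frac{w(K)}{w_K(\rho)},\qquad\bar F=\max(F,2).$$

*Then, for all $t\ge\rho$ and $0<\delta\le1$,*

$$\ln N(K,tB)\le(1+\delta)\,\frac k2\,\ln\Big(1+\frac{\bar F^2\rho^2}{t^2}\Big)+\frac C{\delta^2}\ln\Big(2+\frac{w(K)}t\Big). \tag{4.2}$$

*In particular, if $k\ge1$ and $\rho\le t\le8F\rho$, then*

$$N(K,tB)\le\Big(1+\frac{\bar F^2\rho^2}{t^2}\Big)^{k/2+Ck^{2/3}\ln^{1/3}(2k)}. \tag{4.3}$$

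**Remark.** The gain over (1.1) concerns $k$ larger than an absolute constant. For bounded $k$, the error term matters and we claim no improvement.

**Proof:** Rescale so that $\rho=1$, and put $\tau=t^{-2}\in(0,1]$. Let $a+bq$ be the tangent line to $g(q)=\ln(1+\tau q)$ at $q=\bar F^2$. Then $a,b\ge0$. We claim that $a+b\ge\tau$.

By concavity, the value at $1$ of the tangent line at $q_0\ge1$ is nondecreasing in $q_0$. Comparing with $q_0=4$, we get

$$a+b-\tau\ge\psi(\tau):=\ln(1+4\tau)-\frac{3\tau}{1+4\tau}-\tau.$$

With $y=1+4\tau$ we have $\psi'(\tau)=(y-1)(3-y)/y^2$. So $\psi$ first increases and then decreases on $[0,1]$. Since $\psi(0)=0$ and $\psi(1)=\ln5-8/5>0$, the claim follows.

Consequently,

$$g(q)\le a\min(q,1)+bq\qquad\text{for all }q\ge0.$$

Indeed, for $q\ge1$ this is concavity, and for $q\le1$ it follows from $g(q)\le\tau q$. Put $q=s^2$ and integrate against $\sigma_K$. By (2.2) and (2.3),

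$$2I_K(t)\le a\,w_K(1)^2+b\,w(K)^2=k(a+bF^2)\le k\,g(\bar F^2).$$

Theorem 4.1 now gives (4.2).

For (4.3), let $x=\bar F\rho/t\ge1/8$. Then

$$\ln(2+w(K)/t)\le\ln(2+x\sqrt k)\le C\ln(2k)\ln(1+x^2).$$

Take $\delta=(\ln(2k)/k)^{1/3}\le1$ in (4.2). □

## 5 On the optimality of the estimates

The extremal bodies are Euclidean balls with exponentially many spikes. The tips of the spikes form a random spherical code, in the manner of Shannon [Sh].

**Theorem 5.1** *Fix $s,t>0$. There are symmetric convex bodies $K^{(n)}\subset\mathbb R^n$ such that*

$$sB\subset K^{(n)}\subset\sqrt{s^2+t^2}\,B,\qquad M^*(K^{(n)})\to s,$$

*and*

$$N(K^{(n)},tB)\ge(1+s^2/t^2)^{n/2-o(n)}.$$

*More precisely, $K^{(n)}$ carries a probability measure that gives mass at most $(1+s^2/t^2)^{-n/2+o(n)}$ to every ball of radius $t$.*

**Proof:** Put $R=\sqrt{s^2+t^2}$ and $\eta=R/\sqrt n$, and let $n$ be large. The part of $RS^{n-1}$ inside a ball of radius $u$ lies on the boundary of a convex subset of that ball. By monotonicity of surface area, its normalized measure is at most $(u/R)^{n-1}$.

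Choose $N=\lfloor(R/(t+\eta))^{n-1}\rfloor$ independent uniform points $x_i\in RS^{n-1}$. A fixed ball of radius $t+\eta$ contains at least $n$ of them with probability at most $\binom NnN^{-n}\le1/n!$. The ball $RB$ has an $\eta$-net with at most $(3\sqrt n)^n<n!$ points.

So we can fix distinct points $x_i$ such that every ball of radius $t$ centred in $RB$ contains fewer than $n$ of them. Projecting centres onto $RB$ extends this to all balls of radius $t$. The uniform measure on the $x_i$ therefore gives each such ball mass at most $n/N$, as required.

Let $K^{(n)}$ be the convex hull of $sB$ and the points $\pm x_i$. For a unit vector $y$ and $s<v<R$, the cap $\{x\in RS^{n-1}:\langle x,y\rangle\ge v\}$ lies in a ball of radius $\sqrt{R^2-v^2}<t$. Rotation invariance and the union bound give

$$s\le M^*(K^{(n)})\le v+2RN\Big(\frac{\sqrt{R^2-v^2}}R\Big)^{n-1}\le v+2R\Big(\frac{\sqrt{R^2-v^2}}t\Big)^{n-1}.$$

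Let $n\to\infty$ and then $v\downarrow s$. □

The inclusion $sB\subset K^{(n)}$ and Lemma 2.1 show that, uniformly in $r>0$,

$$w_{K^{(n)}}(r)=(1+o(1))\sqrt n\,\min(r,s). \tag{5.1}$$

**Remarks.** 1. Take $s=F\rho$ with $F\ge2$. Then $k\sim n$, and the ratio $w(K^{(n)})/w_{K^{(n)}}(\rho)$ tends to $F$ from above. Thus the leading term in (4.2) is attained for all $F\ge2$ and $t\ge\rho$.

2. Letting $n\to\infty$ and then $s/t\to0$ shows that the constant $1/2$ in Corollary 4.3 cannot be decreased.

3. One cannot replace $\bar F$ by $F$ for all bodies. For $s<\rho$ we have $F\to1$ and $k\sim ns^2/\rho^2$, and

$$\frac{\rho^2}{s^2}\ln\Big(1+\frac{s^2}{t^2}\Big)>\ln\Big(1+\frac{\rho^2}{t^2}\Big).$$

Sudakov's inequality, its dyadic iteration and Theorem 4.1 all bound the entropy by a positive linear functional of $w_K^2$. The functional $I_K$ is the smallest possible one, simultaneously for all $K$. We set $w_K(\infty)=w(K)$.

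**Corollary 5.2** *Let $\zeta$ be a positive Borel measure on $(0,\infty]$. Suppose that for every $\delta>0$ there is $C_\delta$ such that*

$$\ln N(K,B)\le(1+\delta)\int w_K^2\,d\zeta+C_\delta\ln(2+\operatorname{diam}K)$$

*for all symmetric convex bodies in all dimensions. Then $I_K(1)\le\int w_K^2\,d\zeta$ for every nonempty compact convex set $K$.*

**Proof:** Apply the hypothesis to the bodies of Theorem 5.1 with $t=1$. Divide by $n$, and let $n\to\infty$ and then $\delta\to0$. By (5.1),

$$\tfrac12\ln(1+s^2)\le\int\min(r,s)^2\,d\zeta(r)\qquad\text{for every }s>0.$$

Integrate against $d\sigma_K(s)$ and use (2.2) and (2.3). □

## 6 The threshold for quasi M-position

Let $K$ be a symmetric convex body with $M^*(K)=1$ and $N(K,8B)\ge e^{\varepsilon n}$. Theorem 5.1 of [LMPT] states that a random projection of $K$ of rank $[c_\varepsilon^2n]$ contains a ball of radius $c_\varepsilon$ and has volume radius at most $1/c_\varepsilon$. Here $c_\varepsilon$ is of order $\sqrt{\varepsilon/\ln(2/\varepsilon)}$. A body with projections of this kind is said there to be in *quasi $M$-position*.

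We find the critical rank for such a conclusion. It is described by the increasing function

$$\varphi_t(\lambda)=\frac\lambda2\ln\Big(1+\frac1{\lambda t^2}\Big).$$

**Theorem 6.1** *Let $t,\varepsilon>0$ and $\lambda,\delta\in(0,1)$, and assume that $\varphi_t(\lambda)<\varepsilon$. Define $\gamma>0$ by*

$$\gamma^2+\pi t\sqrt\lambda\,\gamma=2t^2\big(\varepsilon-\varphi_t(\lambda)\big).$$

*Let $n\ge n_0(t,\varepsilon,\lambda,\delta)$, and let $K\subset\mathbb R^n$ be a symmetric convex body with $M^*(K)=1$ and $N(K,tB)\ge e^{\varepsilon n}$. Then a random orthogonal projection $P$ of rank $m=[\lambda n]$ satisfies, with probability at least $1-\delta$,*

$$\frac{(1-\delta)\gamma}{1+\sqrt\lambda}\,PB\subset PK\qquad\text{and}\qquad\Big(\frac{|PK|}{|PB|}\Big)^{1/m}\le1+\delta.$$

**Proof:** All limits below are uniform in $K$. By Theorem 2.2(ii) and Markov's inequality, the volume estimate fails with probability at most $(1+\delta)^{-m}$.

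Put

$$a=\max_{r\ge0}\Big(\frac{w(K_r)}{\sqrt n}-r\sqrt\lambda\Big)\ge0.$$

Since $w(K)\le\sqrt n$, the maximum is attained at some $r_0\le\lambda^{-1/2}$. For every $r$,

$$w_K(r)^2/n\le\min\big((a+r\sqrt\lambda)^2,1\big)\le a^2+2ar\sqrt\lambda+\min(\lambda r^2,1).$$

Integrate this inequality, using (2.1) and $\int_0^\infty r^2(t^2+r^2)^{-2}dr=\pi/(4t)$. We get

$$\frac{I_K(t)}n\le\frac{a^2}{2t^2}+\frac{\pi a\sqrt\lambda}{2t}+\varphi_t(\lambda).$$

On the other hand, $\operatorname{diam}K\le\sqrt{2\pi n}$. So Theorem 4.1, with accuracy parameter $n^{-1/4}$, gives $I_K(t)/n\ge\varepsilon-o(1)$. Hence $a\ge\gamma-o(1)$.

Apply Theorem 2.2(i) to $K_{r_0}$. The two functions of $\Gamma$ appearing there are Lipschitz, with constants $r_0$ and $1$. By Gaussian concentration, with probability tending to one,

$$\min_{z\in S^{m-1}}\max_{x\in K}\langle x,\Gamma^{\top}z\rangle\ge(1-\tfrac\delta2)\gamma\sqrt n,\qquad\|\Gamma\|\le(1+\tfrac\delta2)(1+\sqrt\lambda)\sqrt n.$$

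The range $E$ of $\Gamma^\top$ is a uniformly distributed subspace of dimension $m$. On the event above, the support function of $K$ is at least $(1-\delta)\gamma/(1+\sqrt\lambda)$ at every unit vector of $E$. This is the required inclusion for the projection onto $E$. □

The next example shows how precise this is.

**Theorem 6.2** *Let $t,\varepsilon>0$ and $\lambda,s\in(0,1)$ satisfy*

$$\varepsilon<\frac\lambda2\ln\Big(1+\frac{(1-s)^2}{\lambda t^2}\Big)+\frac{1-\lambda}2\ln\Big(1+\frac{s^2}{(1-\lambda)t^2}\Big). \tag{6.1}$$

*For all large $n$ there is a symmetric convex body $K\subset\mathbb R^n$ with $M^*(K)=1$ and $N(K,tB)\ge e^{\varepsilon n}$, whose random projection of rank $[\lambda n]$ has expected inradius at most $s/\sqrt{1-\lambda}+o(1)$.*

**Proof:** Choose $b\in(0,1)$ such that (6.1) remains true with $t/b$ in place of $t$. Let $m=[\lambda n]$, and take an orthogonal decomposition $\mathbb R^n=E_1\oplus E_2$ with $\dim E_1=m-1$.

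Let $L_1\subset E_1$ and $L_2\subset E_2$ be the bodies of Theorem 5.1 with covering radius $t$ and with inner radii $b(1-s)/\sqrt\lambda$ and $bs/\sqrt{1-\lambda}$, respectively. Put $L=L_1\times L_2$. Since $w(L)=w(L_1)+w(L_2)$, we have $M^*(L)\to b$.

A ball of radius $t$ lies in a product of two balls of radius $t$. The product of the two measures from Theorem 5.1 therefore shows that $N(L,tB)\ge e^{\varepsilon n}$ for large $n$. For large $n$, the body $K=L/M^*(L)$ contains $L$ and so satisfies the same bound.

A random $m$-dimensional subspace almost surely meets $E_2$ in a line, and this line is uniformly distributed in $E_2$. The inradius of the projection of $K$ is at most the support function of $K$ in the direction of that line. The expectation of this quantity is $M^*(L_2)/M^*(L)$, where $M^*(L_2)$ is computed in $E_2$. It tends to $s/\sqrt{1-\lambda}$. □

**Remarks.** 1. If $\varphi_t(\lambda)>\varepsilon$, then (6.1) holds for arbitrarily small $s$. No positive lower bound on the inradius is then possible. Thus $\varphi_t(\lambda)=\varepsilon$ is the exact threshold in Theorem 6.1. For fixed $t$ and $\varepsilon\to0$, the critical proportion is asymptotic to $2\varepsilon/\ln(1/\varepsilon)$.

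2. Fix $t>0$ and $0<\vartheta<1$, and let $\lambda=2\vartheta\varepsilon/\ln(1/\varepsilon)$. As $\varepsilon\to0$ we have $\varphi_t(\lambda)\sim\vartheta\varepsilon$ and $\lambda=o(\varepsilon)$. By Theorems 6.1 and 6.2, the best inradius that can be guaranteed in the limit $n\to\infty$ is

$$(1+o(1))\,t\sqrt{2(1-\vartheta)\varepsilon}\qquad(\varepsilon\to0).$$

For $t=8$, this removes the factor $\sqrt{\ln(2/\varepsilon)}$ from the radius in [LMPT, Theorem 5.1] and identifies the leading constant.
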